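# Sequential Voting with Confirmation Network: Lower Bounds for All Accurate Order-Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group elects one of its members in a single round of open approval ballots. Each member wants to win, prefers a member he confirms if he cannot win, and otherwise prefers to vote truthfully. Babichenko, Dean and Tennenholtz showed that, under the usual count, the equilibrium winner may be far less popular than the most popular member. We ask whether a better count can prevent this.

Consider any deterministic mechanism that does not depend on the voting order and always elects an agent within $C$ votes of the top. It may use the information of who voted for whom in any way. We prove that for every $g$, once the number of agents is at least $2^{2^{O(C+g)}}$, there are a network and a voting order in which every pure subgame perfect equilibrium elects an agent at least $g$ confirmations short of the most popular one. If, in addition, the mechanism depends only on the vote totals, then for fixed $C$ its worst-case popularity ratio is asymptotically exactly 2.

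## 1 Introduction

A committee is about to choose its chair by a roll call. Each member in turn names the colleagues he finds worthy, and the secretary then applies a counting rule from the bylaws. The committee hopes to elect the member whom the most colleagues truly find worthy. If the members are sincere, it suffices to add up the votes. If they are strategic, this can fail.

**Example 1** (a variant of the graph $H_2$ in [2]). Six members vote in the order $a,b,y,c,w,z$. Member $a$ confirms $w$ and $z$; $b$ confirms $w$ and $y$; $y$ confirms $z$; and $c$ confirms $y$ and $z$. The member with the most votes wins, and ties favour $w$, then $y$.

Member $z$ has three confirmations, while $w$ and $y$ have two each. If $a$ is truthful, then $b$ votes only for $y$, who abstains and wins a tie with $z$. To avoid this, $a$ votes only for $w$, and $w$ is elected.

The loss here is a single vote, and it seems to be an accident of the count. The bylaws could break ties differently, round the totals, penalize a contender who abstains, or discard the ballots of the front-runners. They could even inspect the whole pattern of ballots for signs of manipulation. We show that no amendment of this kind keeps the loss bounded for all voting orders, as long as it keeps the loss bounded for a sincere committee.

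### 1.1 Related work

The model is due to Babichenko, Dean and Tennenholtz [2]. They proved that plurality, approval and $k$-approval voting have an unbounded additive gap between the highest popularity and the winner's popularity. For approval voting, they placed the worst-case ratio between $3/2$ and $2$. We borrow their notion of potential, their observation that voters who do not confirm the winner are truthful, and their proof of the factor 2. We also borrow the idea of a chain of threats that starts from a candidate's abstention. Their lower bounds are explicit networks tailored to the usual count.

Alon et al. [1] and Holzman and Moulin [9] initiated the study of *impartial* selection, in which no agent can affect whether he wins. Caragiannis et al. [4] introduced additive guarantees for this problem. Cembrano et al. [5] proved that deterministic impartial mechanisms cannot beat the trivial additive loss of $n-1$. These results do not settle our question, because we allow lies and judge only the equilibrium outcome. Indeed, sequential approval voting already attains a factor that no deterministic impartial mechanism attains. Bloch et al. [3] studied dominant-strategy peer selection by agents who care about who else wins.

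Desmedt and Elkind [6] analysed sequential plurality voting. The result closest in spirit to ours is that of Xia and Conitzer [10], who found paradoxical equilibria for every rule with a small domination index. Their voters hold arbitrary rankings, whereas ours only divide their colleagues into two classes and are biased toward the truth. Such a bias can help a designer greatly, as Dutta and Sen [7] showed for Nash implementation.

### 1.2 Our contribution

We pass from particular counting rules to all deterministic, order-independent mechanisms that are nearly optimal on sincere ballots. For this class we prove that the additive gap is unbounded. For those members of the class that depend only on the vote totals, we find the exact asymptotic ratio. Both lower bounds hold in every pure equilibrium, for a worst-case voting order.

### 1.3 The model

There is a set $A$ of $n$ agents. Agent $v$ *confirms* a set $T(v)\subseteq A\setminus\{v\}$, and this network is common knowledge. The *popularity* $d(x)$ is the number of agents who confirm $x$, and $\Delta=\max_x d(x)$.

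A *ballot* of $v$ is a subset of $A\setminus\{v\}$. It is *truthful* if it equals $T(v)$. A *mechanism* is any function $f$ from profiles of ballots, indexed by the agents who cast them, to $A$.

- The mechanism is *$C$-accurate*, for an integer $C\ge0$, if in every profile the winner has at most $C$ votes fewer than any other agent. Equivalently, its additive loss with sincere voters is at most $C$.
- The mechanism is a *tally rule* if the winner depends only on the number of votes that each agent receives.

We assume neither neutrality nor monotonicity. Approval voting with a fixed tie-breaking order is a $0$-accurate tally rule.

The agents vote once each, openly, in a publicly known order. The mechanism is fixed beforehand and does not depend on this order.

Agent $v$ has three classes of outcomes. He likes his own election best, then the election of a member of $T(v)$, and then anything else. Within a class, he strictly prefers casting the truthful ballot to casting any other. It does not matter how he compares two untruthful ballots, so the utilities of [2] are a special case. An *SPE* is a pure subgame perfect equilibrium of this game.

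### 1.4 Definitions and notations

Fix an SPE. A *history* $h$ lists the ballots of an initial segment of the voters, and $\mathrm{out}(h)$ is the winner when the SPE is played from $h$.

The *potential* $\rho_h(x)$ is the number of votes for $x$ in $h$, plus the number of remaining voters who confirm $x$. A truthful ballot changes no potential. By lying, a voter can lower by one the potential of agents he confirms, and raise by one the potential of agents he does not confirm, other than himself.

Let $c_h(x,u)$ be the number of remaining voters $v$ with $u\in T(v)$ and $x\in T(v)\cup\{v\}$. We say that $u$ *excludes* $x$ at $h$ if
$$\rho_h(u)-\rho_h(x)>C+c_h(x,u).$$
If nobody confirms $x$, then $c_h(x,u)\le1$. We omit $h$ when it is clear.

### 1.5 Main results and paper organization

In Section 2 we prove that every $C$-accurate mechanism on sufficiently many agents has a large additive gap for some network and voting order (Theorem 4). It follows that every mechanism, as defined above, loses $\Omega(\log\log n)$ confirmations either with sincere voters or in equilibrium for some order.

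In Section 3 we prove that every $C$-accurate tally rule has a worst-case ratio tending to 2 (Theorem 8). This holds even if $C$ grows, provided it is small compared with the square root of the winner's popularity. Section 4 discusses the assumptions and lists open problems.

## 2 Bounds on the additive gap

Both theorems rest on two elementary facts.

**Observation 2.** *Let $v$ be the next voter at $h$, and suppose $\mathrm{out}(h)\ne v$.*

- **(a)** *If some ballot of $v$ leads to an outcome in $T(v)$, then $\mathrm{out}(h)\in T(v)$.*
- **(b)** *If the truthful ballot leads to an outcome in $T(v)$, then $v$ is truthful.*
- **(c)** *If $\mathrm{out}(h)\notin T(v)$, then $v$ is truthful.*

Part (a) holds because $v$ chooses a best ballot. In (b) and (c), the truthful ballot gives an outcome in a class at least as good as that of $\mathrm{out}(h)$, so the truth bias applies. We cite these parts simply as (a), (b) and (c).

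**Lemma 3.** *Under a $C$-accurate mechanism, an agent who is excluded at $h$ is not $\mathrm{out}(h)$.*

*Proof.* Let $x=\mathrm{out}(h)$ and $u\neq x$. By (c), on the equilibrium path from $h$, every voter other than $x$ who does not confirm $x$ is truthful. Hence $x$ ends with at most $\rho_h(x)$ votes, and $u$ ends with at least $\rho_h(u)-c_h(x,u)$. By accuracy, $u$ does not exclude $x$. ∎

**Theorem 4.** *For all integers $C\ge0$ and $g\ge1$ there is $n_0=2^{2^{O(C+g)}}$ with the following property. For every $C$-accurate mechanism on $n\ge n_0$ agents, there are a network, a voting order and an agent $w$ who confirms nobody, such that every SPE elects $w$ and $d(w)\le\Delta-g$.*

The proof looks for candidates $y_0,y_1,\dots$, each of whom can defeat the next despite trailing him by one vote. The supporters of each candidate are then forced to hide their support, as $a$ is in Example 1.

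Since the mechanism is arbitrary, we cannot name these candidates in advance. Instead we arrange duels in which the mechanism cannot tell which of the two contenders is trailing. A counting argument over a family of networks then produces a long chain of such duels.

**A family of networks.** Put
$$D=C+g+1,\qquad K=(64(D+1))^{2^{D+1}},\qquad N_j=20^{j+1}K,$$
$$L=10N_D,\qquad W=K(N_D+L),\qquad \ell_j=j-C-1,\qquad n_0=3W.$$
Note that $C<D\le K/2$. We divide the agents, once and for all, into:

- the agent $w$;
- a set $P$ of $K$ *candidates*, with a fixed ordering;
- for each $x\in P$, an ordered list of $N_D$ *supporters* and an ordered list of $L$ *switches*;
- $W+D-N_D-L$ *fillers*;
- an ordered list of the remaining *spare* agents, of whom there are at least $KN_D/2$.

A *world* $\omega=(\Gamma,r)$ gives each candidate $x$ a set $\Gamma(x)\subseteq P\setminus\{x\}$ and a *rank* $r(x)\in\{0,\dots,D\}$. Let $\gamma(x)$ be the in-degree of $x$ in $\Gamma$. Among the first $N_{r(x)}$ supporters of $x$, those of odd index are his *fans* and those of even index are his *hiders*.

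The world determines a network, and a *planned* ballot for each agent:

| Agent | Confirms | Planned ballot |
|---|---|---|
| $w$ | nobody | truthful |
| candidate $x$ | $\Gamma(x)$ | truthful |
| fan of $x$ | $\{x\}$ | truthful |
| hider of $x$ | $\{w,x\}$ | $\{w\}$ |
| other supporter of $x$ | $\{w,x\}$ | truthful |
| switch of $x$ | $\{w\}$ | $\{w,x\}$ |
| filler | $P$ | truthful |
| one of the first $\sum_x N_{r(x)}/2$ spare agents | $\{w\}$ | truthful |
| other spare agent | nobody | truthful |

Thus $d(w)=W$ in every world. At a *planned history*, in which everyone so far has followed the plan, $\rho(w)=W$ and each candidate $x$ has
$$\rho(x)=W+D+\gamma(x)-\#\{\text{his hiders who have voted}\}-\#\{\text{his switches yet to vote}\}.\tag{1}$$

Call the first $D+\gamma(x)-\ell_{r(x)}$ switches of $x$ *late*, and the others *early*. If exactly his early switches have voted, and none of his hiders has, then $\rho(x)=W+\ell_{r(x)}$.

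**Duels.** Fix a world and candidates $y,z$ with $r(y)=j-1$ and $r(z)=j$. Their *teams* $Y$ and $Z$ consist of the first $N_j$ supporters of $y$ and of $z$, respectively.

The *frame* of the duel assigns a ballot to every agent outside $Y\cup Z\cup P$:

- The hiders and switches of candidates of rank above $j$ follow the plan.
- The early switches of $y$ and $z$ follow the plan.
- Everyone else is truthful.

Complete the frame with truthful ballots. Then $w$ has $W$ votes and $z$ has $W+\ell_j$. Every agent outside $\{w,y,z\}$ has at most $W+D+K-10N_j\le W-9N_j$ votes. Changing the ballots of $Y\cup Z\cup P$ changes each total by at most $3N_j$. Therefore, in every profile that extends the frame,
$$w\text{ leads every agent outside }\{w,y,z\}\text{ by at least }3N_j.\tag{2}$$

A list of ballots for a team is *tame* if it names the team's candidate at least $N_j/2-D$ more times than it names $w$.

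When truthful, $Z$ names $z$ exactly $N_j/2$ more times than $w$, and $Y$ names $w$ exactly $N_j-N_{j-1}/2$ times. A tame list of $Y$ names $w$ at most $N_j/2+D$ times. So if both lists are tame then, however the candidates vote,
$$z\text{ leads }w\text{ by at least }\ \ell_j+\tfrac12(N_j-N_{j-1})-2D-2K>C.\tag{3}$$
By (2), (3) and accuracy, the winner is then $y$ or $z$.

Given the frame and two tame lists, consider the following game. The candidates vote in their fixed order.

- One side consists of $y$ and the candidates outside $\{y,z\}$ who confirm $y$ but not $z$. It wants $y$ to win.
- The other side is defined symmetrically, and wants $z$ to win.
- The remaining candidates are truthful.

This is a finite win–lose game of perfect information, so one side can force a win. Call its candidate the *value* of the two lists.

We say that $y$ *blocks* $z$ if for every tame list of $Z$ there is a tame list of $Y$ such that the value is $y$.

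**Lemma 5.** *Let $\omega$ be a world in which $r(y)=r(z)=j\ge1$ and neither of $y,z$ confirms the other. Obtain $\omega^y$ from $\omega$ by lowering the rank of $y$ to $j-1$ and replacing $\Gamma(y)$ by any set that contains $z$. Obtain $\omega^z$ from $\omega$ symmetrically. Then $y$ blocks $z$ in $\omega^y$, or $z$ blocks $y$ in $\omega^z$.*

*Proof.* The two duels have the same teams and the same tame lists. We claim that they also have the same frame.

The total number of fans is the same in the two worlds, so every agent outside $Y\cup Z\cup P$ confirms the same set in both. The candidates of rank above $j$, and their hiders, are also the same. It remains to compare the switches of $y$ and $z$. With $\gamma$ computed in $\omega$, the number of late switches of $y$ is
$$D+\gamma(y)-\ell_{j-1}\ \text{ in }\omega^y,\qquad D+(\gamma(y)+1)-\ell_j\ \text{ in }\omega^z.$$
These numbers are equal, and the same holds for $z$. This proves the claim.

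The game among the candidates does not refer to $\Gamma(y)$ or $\Gamma(z)$. Hence each pair of tame lists has the same value in both duels. If $y$ does not block $z$ in $\omega^y$, then some tame list of $Z$ gives the value $z$ against every tame list of $Y$. This list shows that $z$ blocks $y$ in $\omega^z$. ∎

A *chain* is a sequence of candidates $y_0,\dots,y_j$ with $r(y_i)=i$, in which each blocks the next.

**Lemma 6.** *Some world has a chain $y_0,\dots,y_D$.*

*Proof.* Let $S_j(\omega)$ be the set of candidates of rank $j$ at which a chain ends. For a uniformly random world $\omega=(\Gamma,r)$, put $s_j=\mathbb E|S_j(\omega)|/K$. Then $s_0=1/(D+1)$. We show that for $1\le j\le D$,
$$s_j\ge \frac{s_{j-1}^2}{32}-\frac2{\sqrt K}.\tag{4}$$

Let $\Gamma'$ be an independent copy of $\Gamma$. For $y$ of rank $j$, let $\omega^y$ be $\omega$ with the rank of $y$ lowered to $j-1$ and with $\Gamma(y)$ replaced by $\Gamma'(y)$. For every function $\varphi$ on worlds,
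$$\mathbb E\big[\mathbf 1_{r(y)=j}\,\varphi(\omega^y)\big]=\mathbb E\big[\mathbf 1_{r(y)=j-1}\,\varphi(\omega)\big].\tag{5}$$
In particular, the set
$$U=\{y: r(y)=j,\ y\in S_{j-1}(\omega^y)\}$$
has expected size $Ks_{j-1}$.

Call a pair $\{y,z\}$ *linked* if $z\in\Gamma'(y)\setminus\Gamma(y)$ and $y\in\Gamma'(z)\setminus\Gamma(z)$. Pairs are linked independently, each with probability $1/16$. Let $e(X)$ be the number of linked pairs inside $X\subseteq P$.

By Hoeffding's inequality [8], a sum of $p$ independent indicators falls more than $a$ below its mean with probability at most $e^{-2a^2/p}$. So, except with probability $2^Ke^{-4K}$, all sets $X\subseteq P$ simultaneously satisfy
$$e(X)\ge\frac1{16}\binom{|X|}2-K^{3/2}.$$
Applying this to $U$, and using $\mathbb E|U|^2\ge(\mathbb E|U|)^2$, we get
$$\mathbb E\,e(U)\ge K^2s_{j-1}^2/32-2K^{3/2}.$$

By Lemma 5, every linked pair $\{y,z\}\subseteq U$ satisfies $z\in S_j(\omega^y)$ or $y\in S_j(\omega^z)$. Thus
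$$e(U)\le\sum_{y:\,r(y)=j}|S_j(\omega^y)|.$$
By (5), the right side has expectation at most $K^2s_j$. This proves (4).

Finally, let $\alpha_j=64\,(64(D+1))^{-2^j}$. Then $\alpha_0=s_0$ and $\alpha_j=\alpha_{j-1}^2/64$, and $2/\sqrt K\le\alpha_j$ for all $j\le D$. Induction with (4) gives $s_j\ge\alpha_j$. Hence $s_D>0$. ∎

**The voting order.** Fix a world with a chain $y_0,\dots,y_D$. The order consists of an opening, then segments $D,D-1,\dots,0$, and then a closing. Segment $j$ has four parts:

1. the hiders of $y_j$, followed by his fans;
2. the hiders of the other candidates of rank $j$;
3. all switches of those other candidates, the late switches of $y_j$, and, if $j\ge2$, the early switches of $y_{j-2}$;
4. if $j\ge1$, the supporters of $y_{j-1}$ with index in $(N_{j-1},N_j]$.

The closing consists of the fans of the candidates outside the chain, then the candidates in their fixed order, and then the fillers. Everyone else votes in the opening.

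We make one change to the network. The early switches of $y_D$, who vote in the opening, now confirm $\{w,y_D\}$, so their planned ballots become truthful. This affects no subgame after the opening, and it gives
$$d(y_D)=W+\ell_D=d(w)+g.$$

Fix any SPE.

**Lemma 7.** *Let $j\ge1$. Let $h$ follow the plan until segment $j$, and then continue with arbitrary ballots for all of part 1 of that segment. Then $\mathrm{out}(h)\ne y_j$.*

*Proof.* Consider the duel of $y=y_{j-1}$ and $z=y_j$. Part 1 of segment $j$ is the team $Z$. The team $Y$ votes consecutively, in part 4 of segment $j$ and part 1 of segment $j-1$, with the fans of $y$ last. Everyone before $Z$ has cast his frame ballot, and the frame ballot of every later voter outside $Y\cup P$ is truthful.

After $h$, no remaining voter confirms both $w$ and $z$, and neither of these two confirms the other. So $c(z,w)=c(w,z)=0$.

Suppose $\mathrm{out}(h)=z$. Let $Z$ have named $z$ exactly $p$ more times than $w$. Lemma 3 gives
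$$-C\le\rho_h(z)-\rho_h(w)=\ell_j+p-N_j/2,$$
so the list of $Z$ is tame. Since $y$ blocks $z$, there is a tame list $\beta$ of $Y$ for which the value is $y$.

Consider the histories that extend $h$ in which $Y$ follows $\beta$, the candidates vote arbitrarily, and everyone else is truthful. For $x\notin\{w,y,z\}$ we have $c(x,w)\le N_j$. So, by (2), $w$ excludes every such $x$ at all these histories. Once $Y$ has finished, $z$ also excludes $w$ by (3), and the outcome is $y$ or $z$. We now go backward through these histories.

- The fillers are truthful by (b).
- A candidate outside $\{y,z\}$ who confirms both or neither of them is truthful, by (b) or (c). Every other candidate obtains his side's outcome whenever he can. So the outcome when the candidates begin is the value, $y$.
- The voters between $Y$ and the candidates confirm neither $y$ nor $z$, so they are truthful by (c).
- At the turn of each fan of $y$, the outcome is $y$ by (a).
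- At the turn of each other member of $Y$, the outcome is in $\{w,y\}$ by (a).
- A voter in part 2 or 3 of segment $j$ confirms neither $y$ nor $z$. Either the outcome at his turn is $w$, or he is truthful by (c). In both cases it remains in $\{w,y\}$.

Hence $\mathrm{out}(h)\in\{w,y\}$, a contradiction. ∎

*Proof of Theorem 4.* We show by backward induction that $\mathrm{out}(h)=w$ at every planned history $h$. An agent outside $P\cup\{w\}$ has potential 0 at such a history. He is therefore excluded by $w$, and Observation 2 applies to him.

In the closing, all hiders have voted, so by (1) every candidate has potential at most $W-8K$. No remaining voter confirms $w$, so $w$ excludes everyone else.

Now let $v$ be an earlier voter, and suppose that his planned ballot leads to $w$.

- If $v=w$, he secures his own election.
- If $v\ne w$ confirms nobody, apply (c). If he confirms $w$ and his planned ballot is truthful, apply (b). If he confirms only $w$, apply (a).
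- If $v$ is a hider of $x$ in part 2 of a segment, then $\rho(x)\le W+2K-L$ and $c(x,w)\le N_D$. So $w$ excludes $x$, and (a) gives the outcome $w$.
- If $v$ is in part 1 of a segment $j\ge1$, follow the equilibrium to the end of that part. Lemma 7 shows that $\mathrm{out}(h)\ne y_j$. The outcome is then $w$, by (a) if $v$ is a hider and by (c) if he is a fan.
- If $v$ is in part 1 of segment 0, extend $h$ by truthful ballots of the remaining hiders of $y_0$, if there are any. At the resulting history, $w$ excludes the other candidates of rank 0, as above. Every other candidate $x$, including $y_0$, has $\rho(x)<W-C$ and $c(x,w)=0$. So the outcome there is $w$, and $\mathrm{out}(h)=w$ by (b).

Thus every SPE elects $w$, while $\Delta\ge d(y_D)=d(w)+g$. ∎

## 3 Bounds on the multiplicative ratio

The gap in Theorem 4 is small compared with $\Delta$. Under a tally rule, one voter can cancel the effect of another's lie. This allows a far more economical construction.

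**Theorem 8.**

1. *Under any $C$-accurate mechanism, for every network and voting order, every SPE winner $x$ satisfies $\Delta\le2d(x)+C+1$.*
2. *For every $\varepsilon\in(0,1]$ there is $\kappa=O(\varepsilon^{-3})$ such that the following holds for all integers $C\ge0$, $t\ge\kappa(C+1)^2$ and $n\ge t^2$. For every $C$-accurate tally rule on $n$ agents, there are a network, a voting order and an agent $w$ who confirms nobody, such that every SPE elects $w$, $d(w)=t$ and $\Delta\ge(2-\varepsilon)t$.*

Part 1 is the argument of [2]: apply Lemma 3 at the empty history, where $c(x,u)\le d(x)+1$.

For part 2, we regard $f$ as a function of the vector of totals. Every vector in $\{0,\dots,n-1\}^A$ arises from some profile. Keep $\ell_j=j-C-1$, and put
$$\delta=2C+5,\quad \lambda=3C+6,\quad E=\lceil2\lambda/\varepsilon\rceil,\quad M=E+2C+2,\quad S=9M^2.$$
We assume $t\ge8S/\varepsilon$, which holds for a suitable $\kappa=O(\varepsilon^{-3})$.

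The proof has two levels. A small gadget lets a given agent win from $E$ votes behind. Many copies of it then supply the threats that keep the supporters of $w$ in line. No voter inside a gadget confirms $w$, which is why the ratio approaches 2.

**The relay.** Fix an agent $y$ who confirms nobody, a level $V\in[t-C-1,2t]$, and a *pool* $Q$ of $M+1$ further agents. For each $u\notin Q\cup\{y\}$, fix an integer $0\le\sigma(u)\le V-\delta$.

We order the pool as follows. Let $H_0=Q$. For $j=0,\dots,M-1$, let $\tau_j$ be the vector of totals that gives

- $V+\ell_j$ to each member of $H_j$;
- $V+\ell_i-3M+2$ to $q_i$, for each $i<j$;
- $V-3M$ to $y$;
- $\sigma(u)+2$ to every other agent $u$.

By accuracy, $q_j:=f(\tau_j)$ belongs to $H_j$. Put $H_{j+1}=H_j\setminus\{q_j\}$. Finally, write $H_M=\{q_M\}$ and $H_{M+1}=\emptyset$. Each $q_j$ confirms $H_{j+1}$.

The *relay* is a sequence of stages $M-1,\dots,0$, followed by the voter $q_0$. Stage $j$ consists of:

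1. a *hider*, who confirms $\{y\}\cup H_{j+1}$ and plans to vote $\{y\}$;
2. the agent $q_{j+1}$;
3. $3M+1$ *helpers*, who confirm $\{y,q_j\}$;
4. if $j\ge1$, $3M$ *switches*, who confirm $\{y\}$ and plan to vote $\{y,q_{j-1}\}$.

All other planned ballots are truthful. The relay has at most $7M^2$ voters.

A history at the start of stage $j$ is *ready* if the potentials are:

- $V+\ell_{j+1}$ for each member of $H_{j+1}$;
- $V+\ell_j$ for $q_j$, and $V+\ell_i-3M$ for each $q_i$ with $i<j$;
- $V$ for $y$, and $\sigma(u)$ for every other agent $u$.

**Lemma 9.** *Suppose that no voter after the relay confirms a member of $Q\cup\{y\}$. Then, in every SPE, the outcome at a ready history at the start of the relay is $y$.*

*Proof.* Start from a ready history at stage $j$. We first show that, whatever the hider and $q_{j+1}$ vote, the outcome is in $\{y,q_j\}$.

These two ballots can only lower the potentials in $H_{j+1}$, each by at most 2. They change the potential of $y$ by at most 1. They can only raise the other potentials, each by at most 2. The helpers can therefore vote so that the vector of potentials becomes $\tau_j+\mathbf 1_{H_{j+1}}$. Continue with the play in which $q_j$ abstains and everyone else is truthful. It ends with the totals $\tau_j$ and elects $q_j$.

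After the helpers, along this play, $q_j$ excludes every agent $x\notin H_j$:

- If $x\notin Q\cup\{y\}$, then $q_j$ leads by at least $C+2$, and $c(x,q_j)\le1$.
- Otherwise $q_j$ leads by at least $3M-C-1$, and $c(x,q_j)\le2M-2$.

The members of $H_{j+1}$ have all voted. Each remaining voter other than $q_j$ either confirms $q_j$ or confirms no member of $H_j$. Going backward, these voters are truthful by (b) or (c), and $q_j$ secures his own election. So the outcome after the helpers is $q_j$.

Each helper is excluded by $q_j$ at his turn. By (a), the outcome before the helpers is in $\{y,q_j\}$, as claimed.

Now follow the plan. It leads from a ready history at each stage to a ready history at the next. After stage 0, the whole pool has potential $V-C-1$, and $y$ excludes everyone else.

Going backward along the plan, the outcome remains $y$. The switches and helpers are excluded by $y$, so (a) applies to the former and (b) to the latter. At the first two turns of stage $j$, the outcome is in $\{y,q_j\}$. So $q_{j+1}$ is truthful by (c), and the hider obtains $y$ by (a). ∎

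**The network.** Let
$$B=\Big\lfloor\frac{t-3S}{E+\lambda}\Big\rfloor,\qquad V_b=t-C-1+(b-1)E.$$
Take an agent $w$, *rivals* $y_1,\dots,y_{B+1}$, and disjoint pools $Q_1,\dots,Q_B$. Write $m=y_{B+1}$. All other agents are *minor*, and nobody confirms them. The voting order is:

1. $BE+2S$ *fillers*, who confirm all pool agents.
2. $t-B(E+\lambda)$ voters who confirm only $w$.
3. For $b=B,\dots,1$, *batch* $b$ followed by its *escorts*.
   - The batch has $E$ voters. They confirm $w$, the rivals $y_{b+1},\dots,y_{B+1}$, and those of $y_{b-2},y_{b-1}$ that exist. Their planned ballot is the truthful one with $y_{b+1},\dots,y_{B+1}$ omitted.
   - There are $\lambda$ escorts, who confirm $\{w,y_b\}$.
4. For $b=1,\dots,B+1$, the *guards* of $y_b$, who confirm only $y_b$.
5. $E+\delta$ *brokers*, who confirm all rivals.
6. For $b=1,\dots,B$, the relay for $y_b$ with level $V_b$ and pool $Q_b$. Its values $\sigma_b(u)$ are $E$ for minor agents and $V_b-\delta$ for the rest.
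7. Everyone else, including $w$ and the rivals. These agents confirm nobody.

The planned ballots of the escorts and of groups 1 and 2 are truthful.

We choose the numbers of guards so that each rival gets exactly $V_1$ votes when the batches follow the plan and everyone else is truthful. Each rival then has more than $t-S$ guards. The construction uses at most $(2B+5)t\le t^2$ agents.

We have $d(w)=t$ and
$$d(m)=V_1+BE\ge(2-\varepsilon/2)t-4S\ge(2-\varepsilon)t.$$
Every pool agent $q$ satisfies
$$BE+2S\le d(q)\le t-2M^2-B\lambda.\tag{6}$$

Fix any SPE. Consider a history that ends just before batch $k$, or just before the guards if $k=0$. Call it *$k$-safe* if the potential of $m$ exceeds

- that of $y_i$ by at least $E+(k-i+1)\lambda$, for each $1\le i\le k$;
- that of $w$ by more than $C$;
- that of every pool or minor agent by more than $C+1+k\lambda$.

**Lemma 10.** *From a $k$-safe history, equilibrium play is truthful until the guards, and the outcome is in $\{y_{k+1},\dots,y_{B+1}\}$.*

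*Proof.* If $k=0$, then $m$ excludes everyone who is not a rival.

Let $k\ge1$. Suppose that batch $k$ is truthful and its escorts vote arbitrarily. The potential of $m$ does not fall, those of $w$ and $y_k$ do not rise, and the others rise by at most $\lambda$. The new history is therefore $(k-1)$-safe. By induction, play is then truthful until the guards, and the outcome is in $\{y_k,\dots,y_{B+1}\}$.

When the guards begin, $c(y_k,m)=E+\delta$, and $m$ leads $y_k$ by at least $E+\lambda>E+\delta+C$. So the outcome is not $y_k$.

Thus, whatever the escorts do, the outcome is a rival above $y_k$, and they are truthful by (c). The voters of batch $k$ confirm all these rivals and are themselves excluded by $m$. So they are truthful by (b). ∎

**Lemma 11.** *If the plan is followed until batch $b$, then after any ballots of that batch the outcome is in $\{w,y_b\}$.*

*Proof.* Before the batch, $\rho(y_i)=V_i$ for $i\le b$, and $\rho(y_i)=V_b+E$ for $i>b$. The batch can lower the potentials of the agents it confirms and raise the others, each by at most $E$.

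Let every escort vote for $y_b$ and omit $w$. Let just enough of them add $m$ to ensure $\rho(m)\ge V_b+\lambda$. Then $\rho(m)\le V_b+E$ and $\rho(w)\le t-\lambda$. We show that the outcome after these ballots is $y_b$. The lemma then follows from (a), since $m$ excludes the minor agents.

*The history is $(b-1)$-safe.* The condition on $w$ is immediate. The condition on pool agents follows from (6), and minor agents have potential at most $E$. For $i<b$, put $p=b-1-i$. We need a lead of $E+(p+1)\lambda$ over $y_i$.

- If $p\le1$, the batch confirms $y_i$, so the lead is at least $(p+1)E+\lambda$.
- If $p\ge2$, the lead is at least $pE+\lambda$.

Both bounds suffice, because $E\ge2\lambda$. By Lemma 10, play is truthful until the guards. There $m$ excludes $y_1,\dots,y_{b-1}$ and all minor agents, so the guards of these rivals are truthful by (c).

*The guards of $y_b$ can prepare relay $b$.* We claim that they can set the potential of every other rival to $V_b+E$, and all remaining potentials to their ready values for the start of relay $b$. The potential of $y_b$ must fall by at most $E$, which they achieve by omitting him. Every other potential must rise by an amount between $0$ and $t-S$:

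- A rival needs between $0$ and $(b+1)E$ extra votes, and $w$ needs between $0$ and $bE$.
- A minor agent needs between $0$ and $E$.
- A pool agent has potential in $[BE+2S,\ t-2M^2+E]$, and his target lies in $[t-4M,\ t+BE+M]$.

There are more than $t-S$ guards, so they can do this even though none may vote for himself.

*The relay is then reached.* Continue with the play in which the later guards are truthful, the brokers vote $\{y_b\}$, and relays $1,\dots,b-1$ are truthful. This play reaches relay $b$ at a ready history, where the outcome is $y_b$ by Lemma 9.

Along the way, the agent $q_M$ of pool $Q_b$ has potential $V_b+E+C+1$. No remaining voter who confirms him confirms anyone outside $Q_b\cup\{y_b\}$, and he excludes every agent outside this set. Going backward, the brokers obtain $y_b$ by (a), and the other voters are truthful by (c).

Finally, the guards of $y_b$ are excluded by $m$ at their turns, so they obtain $y_b$ by (a). ∎

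*Proof of Theorem 8, part 2.* Follow the plan until the guards. Every rival then has potential $t-C-1$, and $w$ has potential $t$. No remaining voter confirms $w$, so $w$ excludes everyone else.

Now go backward along the plan. At every planned history, $w$ excludes all pool and minor agents. The escorts and the voters of group 2 are truthful by (b), and the fillers are truthful by (c).

At the turn of a voter in batch $b$, the outcome is one he confirms, by (a). By Lemma 11 it is also in $\{w,y_b\}$. He does not confirm $y_b$, so the outcome is $w$. Hence every SPE elects $w$. ∎

## 4 Discussion and open problems

**Tally rules vs. general mechanisms**

Theorem 8 shows that, in the worst case, plain approval voting is asymptotically as good as any tally rule with bounded sincere loss. With $C=0$, it also closes the interval $[3/2,2]$ of [2] at 2, for both the best and the worst equilibrium, provided the voting order may differ from the tie-breaking order.

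For general mechanisms we have proved only a gap of order $\log\log n$. This rules out a bounded loss, but it does not rule out a ratio tending to 1.

**Question 12.** Does every mechanism with bounded sincere loss have an asymptotic ratio of 2?

**The role of the assumptions**

Both lower bounds choose the voting order after the mechanism. In Lemma 5 the two duels share a frame, but their teams vote in opposite orders, so a mechanism that sees the order could tell them apart. Both proofs also apply accuracy to profiles off the equilibrium path. Our results therefore say nothing about mechanisms tailored to the order, or about mechanisms that give up on sincere voters.

**Question 13.** Can a deterministic one-round mechanism have a bounded additive gap in every SPE if it may depend on the voting order, or if it need not be accurate?
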